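\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\thetah}{\widehat{\theta}}

\title{A Direct Proof of the Le Cam Type Bound\\ for Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner whose training data have been tampered with faces limits that no algorithm can avoid.
Xu, Bello and Honorio expressed these limits in two Le Cam type bounds, which they proved by reducing estimation to testing and tracking the effect of the adversary on each error of the test.
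In this work, we obtain each bound by integrating the triangle inequality once, with no test, no case analysis and no auxiliary lemma.
The argument doubles the constant and gives the adversarial term an explicit value.
For the main bound, the inequality we integrate is the classical one from the adversary-free setting, and our point is that it suffices by itself.
Finally, we give a problem in which the resulting bound is an equality for every sample size and every budget.
\end{abstract}

\section{Introduction}

Training data are often drawn from a distribution other than the one of interest.
Xu, Bello and Honorio \cite{XBH} study an adversary who may replace the original distribution by any other within total variation (TV) distance $\beta$.
Their main result \cite[Theorem 2]{XBH} bounds the minimax risk from below by the usual Le Cam term plus an adversarial term $\delta$.
It builds on the proof of a companion result \cite[Theorem 1]{XBH}, in which the adversary picks from a fixed family.

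Two lines of earlier work are relevant here.
The first is the two-point method of Le Cam \cite{LeCam}, for which Yu \cite{Yu} gives a version with composite hypotheses.
It is classical that one can work with the sum of the two losses and the minimum of the two densities, and that this gives the constant $1/2$; see \cite{Han} for a statement in that form.
The second line concerns corrupted data.
Huber \cite{Huber} found the hardest pair of distributions for testing between two TV balls (see \cite{VPJ} for recent developments).
Lower bounds in which two models are corrupted into the same distribution appear in \cite{DL,CGR}.
Le Cam's method is applied to a fixed corruption channel in \cite{vRW}, and to sets of perturbed distributions in \cite{CD}.
We borrow the pointwise inequality from the first line, and the idea of a hardest corrupted pair from the second.

The question we address is how much of the argument in \cite{XBH} is needed.
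Our answer has three parts.

\medskip
1. The companion result needs no form of Le Cam's method.
It is the expectation of the triangle inequality under a single distribution.

\medskip
2. The main result follows from one chain of two inequalities.
This chain is no longer than the shortest proof we know of the special case $\beta=0$, although it does not shorten that classical proof (see Section \ref{sec:discussion}).

\medskip
3. No strength is lost.
The constant improves from $1/4$ to $1/2$, the term $\delta$ receives a value that does not depend on the estimator, and the bound can be attained.

\section{A Short Review of the Minimax Setting and the Two Bounds}

Let $\gP$ be a family of distributions on a measurable space $\gX$, let $(\Theta,d)$ be a metric space, and let $\theta:\gP\to\Theta$ be the parameter of interest.
An estimator is a map $\thetah:\gX^n\to\Theta$ such that $d(\thetah(\cdot),t)$ is measurable for every $t\in\Theta$.
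Throughout, we fix arbitrary $P_1,P_2\in\gP$ and write
\[
\Delta=d(\theta(P_1),\theta(P_2)),\qquad \ell_i(S)=d(\thetah(S),\theta(P_i)).
\]
In this notation, the triangle inequality reads $\Delta\le \ell_1+\ell_2$.

For distributions $Q_1,Q_2$ on $\gX$, let $q_1^n,q_2^n$ be densities of $Q_1^n,Q_2^n$ with respect to a common measure $dS$, for instance $Q_1^n+Q_2^n$.
With $\TV(\mu,\nu)=\sup_E(\mu(E)-\nu(E))$, their \emph{overlap} is
\begin{equation}\label{eq:overlap}
A(Q_1,Q_2):=\int\min(q_1^n,q_2^n)\,dS=1-\int (q_1^n-q_2^n)_+\,dS=1-\TV(Q_1^n,Q_2^n).
\end{equation}

We now recall the statements to be proved.
For a nonempty family $\gQ$ of distributions on $\gX$, the companion result \cite[Theorem 1]{XBH} is
\begin{equation}\label{eq:XBH1}
M_{\gQ}:=\inf_{\thetah}\sup_{P\in\gP,\;Q\in\gQ}\E_{S\sim Q^n}\big[d(\thetah(S),\theta(P))\big]
\;\ge\;\frac{\Delta}{4}\sup_{Q_1,Q_2\in\gQ}A(Q_1,Q_2).
\end{equation}
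For $\beta\in[0,1]$, put $\gQ(P,\beta)=\{Q\mid \TV(Q,P)\le\beta\}$.
Call a pair $(Q_1,Q_2)$ \emph{feasible} if $Q_i\in\gQ(P_i,\beta)$ for $i=1,2$.
The main result \cite[Theorem 2]{XBH} is
\begin{equation}\label{eq:XBH2}
M_{\beta}:=\inf_{\thetah}\sup_{P\in\gP,\;Q\in\gQ(P,\beta)}\E_{S\sim Q^n}\big[d(\thetah(S),\theta(P))\big]
\;\ge\;\frac{\Delta}{4}\big(A(P_1,P_2)+\delta\big),
\end{equation}
for a number $\delta$ satisfying
\[
0\le\delta\le D:=\sup_{(Q_1,Q_2)\text{ feasible}}\big[\TV(P_1^n,Q_1^n)+\TV(P_2^n,Q_2^n)\big].
\]

\section{On Proving the Adversarial Bounds Without Tests}

In this section, we prove both statements.
The two proofs are independent of each other.
We start with eq.~\eqref{eq:XBH1}, where the adversary may use the same $Q$ whether the truth is $P_1$ or $P_2$.

\begin{theorem}\label{thm:one}
We have $M_{\gQ}\ge\Delta/2$.
Since overlaps are at most $1$, this implies eq.~\eqref{eq:XBH1}.
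\end{theorem}

\begin{proof}
If an estimator has worst-case risk $R$, then for any $Q\in\gQ$,
\[
\Delta\;\le\;\E_{Q^n}[\ell_1+\ell_2]\;\le\;2R. \qedhere
\]
\end{proof}

Under a budget, there may be no distribution available for both $P_1$ and $P_2$.
We then integrate over the mass that two available distributions share.

\begin{theorem}\label{thm:two}
Let $\delta$ be the largest gain in overlap that the budget allows, that is,
\[
\delta=\sup_{(Q_1,Q_2)\text{ \rm feasible}}A(Q_1,Q_2)-A(P_1,P_2).
\]
Then
\[
M_\beta\;\ge\;\frac{\Delta}{2}\big(A(P_1,P_2)+\delta\big)\qquad\text{and}\qquad 0\le\delta\le D.
\]
In particular, eq.~\eqref{eq:XBH2} holds.
\end{theorem}

\begin{proof}
Take an estimator with worst-case risk $R$ and a feasible pair $(Q_1,Q_2)$.
Since $\Delta\le\ell_1+\ell_2$ and $\ell_1,\ell_2\ge0$,
\begin{equation}\label{eq:line}
\Delta\int\min(q_1^n,q_2^n)\,dS\;\le\;\int\big(\ell_1\,q_1^n+\ell_2\,q_2^n\big)\,dS\;\le\;2R.
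\end{equation}
Taking the supremum over pairs and the infimum over estimators gives the bound on $M_\beta$.

The pair $(P_1,P_2)$ is feasible, so $\delta\ge0$.
By eq.~\eqref{eq:overlap}, the gain in overlap of a pair equals $\TV(P_1^n,P_2^n)-\TV(Q_1^n,Q_2^n)$, so $\delta\le D$ by the triangle inequality for $\TV$.
\end{proof}

This completes the proofs of both results of \cite{XBH}.
The rest of the paper concerns their scope and sharpness.

\begin{remark}
Eq.~\eqref{eq:line} uses neither the product form of $Q_i^n$ nor the shape of the sets $\gQ(P,\beta)$.
It holds for any two joint laws of the sample that the adversary can produce under $P_1$ and $P_2$, respectively.
This covers the non-identically distributed samples of \cite[Remark 1]{XBH}.
\end{remark}

\begin{remark}
If $d$ is the square of a metric, then $(x+y)^2\le2(x^2+y^2)$ gives $\Delta/2\le\ell_1+\ell_2$.
The same proof then yields eq.~\eqref{eq:XBH2} with its original constant $1/4$.
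This is the form invoked in the classification and Procrustes examples of \cite{XBH}, whose losses are squared norms.
\end{remark}

\begin{remark}
The statement in \cite{XBH} only places $\delta$ in an interval.
The proof there uses the value
\[
\delta(\thetah)=\sum_{i=1}^2\Big(\sup_{Q\in\gQ(P_i,\beta)}Q^n(E_i)-P_i^n(E_i)\Big),
\qquad E_1=\{\ell_2\le\ell_1\},\quad E_2=\gX^n\setminus E_1.
\]
This depends on the estimator and vanishes when the estimator is constant, so its infimum over estimators is $0$.
The value in Theorem \ref{thm:two} is the same for all estimators.
The intermediate bound $R\ge\frac{\Delta}{4}(A(P_1,P_2)+\delta(\thetah))$ of \cite{XBH} is not needed here.
It can still be read off from the second inequality in eq.~\eqref{eq:line}, because $\ell_i\ge\Delta/2$ on $E_i$ and $\sum_i\int_{E_i}p_i^n\,dS\ge A(P_1,P_2)$.
\end{remark}

\section{Applications}

In this section, we evaluate Theorem \ref{thm:two} on one learning problem and one type of noise.
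Table \ref{tab:summary} lists the outcomes.

\begin{table}[h]
\centering
\caption{Cases in which the quantities of Theorem \ref{thm:two} are computed exactly.}
\label{tab:summary}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Setting} & \textbf{Outcome}\\
\midrule
Two coins, any $n$ and $\beta$ (Lemma \ref{lem:coins}) & $M_\beta=\frac{\Delta}{2}(A(P_1,P_2)+\delta)$\\
$\TV(P_1,P_2)\le2\beta$, any $n$ (Lemma \ref{lem:mix}) & $\delta=1-A(P_1,P_2)$\\
$\TV(P_1,P_2)>2\beta$, $n=1$ (Lemma \ref{lem:mix}) & $\delta=D=2\beta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A canonical learning problem}

The first lemma concerns deciding which way a coin is biased.
Let the majority vote $m:\{0,1\}^n\to[0,1]$ equal $1$, $1/2$ or $0$ according as the number of ones is above, equal to or below $n/2$.
Put $e_n(t)=\E_{\Ber(t)^n}[m]$.
Exchanging zeros and ones shows that $e_n(1-t)=1-e_n(t)$.
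Also, $e_n$ is nondecreasing, because $m$ is nondecreasing in each coordinate.

\begin{lemma}[Two coins]\label{lem:coins}
Let $\gX=\{0,1\}$ and $0\le a<1/2$, and let $\gP$ consist of $P_1=\Ber(a)$ and $P_2=\Ber(1-a)$.
Let $\Theta=[0,1]$ with the usual distance, $\theta(P_1)=0$ and $\theta(P_2)=1$.
For all $n$ and $\beta$, with $b=\min(a+\beta,1/2)$, we have
\[
M_\beta=\tfrac12\big(A(P_1,P_2)+\delta\big)=e_n(b).
\]
\end{lemma}

\begin{proof}
The pair $Q_1=\Ber(b)$, $Q_2=\Ber(1-b)$ is feasible.
We have $q_1^n\le q_2^n$ on samples with at least $n/2$ ones, and $q_1^n\ge q_2^n$ on samples with at most $n/2$ ones.
Hence $\min(q_1^n,q_2^n)=m\,q_1^n+(1-m)\,q_2^n$, which sums to $2e_n(b)$.
Theorem \ref{thm:two} now gives
\[
M_\beta\ge\tfrac12\big(A(P_1,P_2)+\delta\big)\ge e_n(b).
\]

It remains to show that $M_\beta\le e_n(b)$.
If $b=1/2$, the constant estimator $1/2$ has risk $1/2=e_n(b)$.
If $b<1/2$, every member of $\gQ(P_1,\beta)$ is $\Ber(t)$ for some $t\le b$, and under it the estimator $m$ has risk $e_n(t)\le e_n(b)$.
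The case of $P_2$ is symmetric.
\end{proof}

By Lemma \ref{lem:coins}, neither the constant $1/2$ nor the term $\delta$ in Theorem \ref{thm:two} can be increased in general.

\subsection{A type of adversarial noise}

The second lemma concerns the standard attack that mixes each distribution with its rival.

\begin{lemma}[Mixing noise]\label{lem:mix}
Let $\tau=\TV(P_1,P_2)$.
If $\tau\le2\beta$, then $\delta=1-A(P_1,P_2)$, and so $M_\beta\ge\Delta/2$ for every $n$.
If $\tau>2\beta$ and $n=1$, then $\delta=D=2\beta$.
\end{lemma}

\begin{proof}
For $0\le\lambda\le1/2$, let $Q_1=(1-\lambda)P_1+\lambda P_2$ and $Q_2=\lambda P_1+(1-\lambda)P_2$.
Then $\TV(P_i,Q_i)=\lambda\tau$ and $\TV(Q_1,Q_2)=(1-2\lambda)\tau$.
In the first case, $\lambda=1/2$ gives a feasible pair with overlap $1$.
In the second case, $\lambda=\beta/\tau$ gives a feasible pair whose gain in overlap is $2\beta$.
Thus $2\beta\le\delta\le D\le2\beta$.
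\end{proof}

The first case of Lemma \ref{lem:mix} is the familiar modulus of continuity bound \cite{DL,CGR}.
The explicit value of $\delta$ therefore detects an error that persists as $n\to\infty$.

\section{Discussion}\label{sec:discussion}

We first address the strength of the statement.
Since $\delta=D$ in the second case of Lemma \ref{lem:mix}, one might try to read eq.~\eqref{eq:XBH2} as a claim about every $\delta\in[0,D]$.
The next corollary rules out that reading.

\begin{corollary}
Eq.~\eqref{eq:XBH2} can fail if $\delta$ is replaced by $D$.
\end{corollary}

\begin{proof}
In Lemma \ref{lem:coins}, take $a=0$, $n=3$ and $\beta=0.1$.
Then $M_\beta=e_3(0.1)=0.028$.
On the other hand, $\Delta=1$, $A(P_1,P_2)=0$ and $D=2(1-0.9^3)=0.542$, so the right side would be $0.1355$.
\end{proof}

We next compare proofs.
The argument in \cite{XBH} builds a nearest-parameter test and bounds the loss separately for its two outcomes.
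It then defines and estimates a perturbation of each error probability, and finishes with a cited lower bound on the total error of a test.
None of these steps occurs in the proofs of Theorems \ref{thm:one} and \ref{thm:two}.

One could also reach the literal statement of eq.~\eqref{eq:XBH2} by ignoring the adversary, setting $\delta=0$ and proving Le Cam's lemma.
The shortest proof of that lemma known to us is eq.~\eqref{eq:line} with $Q_i=P_i$.
Against this route we claim no saving in steps: the gain is that the same two inequalities give a sharp $\delta$ in place of $0$.
Any shorter proof of eq.~\eqref{eq:XBH2} would, at $\beta=0$, also shorten the classical proof of Le Cam's lemma, and we have not found one.
The proof of Theorem \ref{thm:one} is shorter than the classical proof, as it involves only one distribution and no densities.

\section{Concluding Remarks}

We proved the two adversarial lower bounds of \cite{XBH} by integrating the triangle inequality, first against a single distribution and then against the mass shared by two.
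In the second bound, the adversary enters only through the choice of that pair.
As a result, any concrete attack whose overlap can be estimated gives a lower bound on $\delta$, and hence on the risk.
A natural next step is to carry out such estimates for the additive Gaussian and uniform noise of \cite{XBH}, where $\delta$ was bounded from above.

\begin{thebibliography}{99}

\bibitem{CD}
P.~Chao and E.~Dobriban.
Minimax statistical estimation under Wasserstein contamination.
arXiv:2308.01853, 2023.

\bibitem{CGR}
M.~Chen, C.~Gao and Z.~Ren.
Robust covariance and scatter matrix estimation under Huber's contamination model.
\emph{Annals of Statistics}, 46(5):1932--1960, 2018.

\bibitem{DL}
D.~L.~Donoho and R.~C.~Liu.
The ``automatic'' robustness of minimum distance functionals.
\emph{Annals of Statistics}, 16(2):552--586, 1988.

\bibitem{Han}
Y.~Han.
Lecture 7: Le Cam's two-point method.
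Lecture slides for EE378C, Stanford University, 2021.

\bibitem{Huber}
P.~J.~Huber.
A robust version of the probability ratio test.
\emph{Annals of Mathematical Statistics}, 36(6):1753--1758, 1965.

\bibitem{LeCam}
L.~Le~Cam.
Convergence of estimates under dimensionality restrictions.
\emph{Annals of Statistics}, 1(1):38--53, 1973.

\bibitem{VPJ}
S.~Vallinayagam, A.~Pensia and V.~Jog.
On the sample complexity of robust binary hypothesis testing.
arXiv:2605.24741, 2026.

\bibitem{vRW}
B.~van~Rooyen and R.~C.~Williamson.
Learning in the presence of corruption.
arXiv:1504.00091, 2015.

\bibitem{XBH}
Q.~Xu, K.~Bello and J.~Honorio.
A Le Cam type bound for adversarial learning and applications.
arXiv:2007.00289, 2020.

\bibitem{Yu}
B.~Yu.
Assouad, Fano, and Le Cam.
In \emph{Festschrift for Lucien Le Cam}, pages 423--435. Springer, 1997.

\end{thebibliography}

\end{document}
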